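\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Trim}{\textsc{Trim}}
\newcommand{\Accept}{\textsc{Accept}}
\newcommand{\Insert}{\textsc{Insert}}

\title{On Finding Pure Nash Equilibria and Local Minima of Submodular Potentials with $\widetilde{O}(n\log M)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the number of cost evaluations needed to find a pure Nash equilibrium of an $n$-player two-strategic game with a submodular exact potential. These equilibria are the local minima of a submodular function, and the standard algorithm needs $\Theta(n^2)$ evaluations in the worst case.
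First, we show that if every unilateral deviation changes the deviator's cost by an integer of absolute value at most $M$, then a Las Vegas algorithm finds an exact equilibrium with $O(n\log M\log^8 n)$ evaluations in expectation. It may evaluate either the costs of single players or the potential. For polynomially bounded $M$, the bound is optimal up to a polylogarithmic factor.
Second, we extend the algorithm to linearly ordered strategy sets when each cost is convex in the player's own strategy.
Finally, we prove that $\Omega(n^2)$ queries are necessary if only best responses can be queried, or if the game has strategic complementarities and only an ordinal potential.
\end{abstract}

\section{Introduction}\label{SecIntro}
A \emph{two-strategic game} consists of a set $V$ of $n$ players, each of whom chooses $0$ or $1$, and a cost function $c_i$ for each $i\in V$. We identify a strategy profile with the set $S\subseteq V$ of players who choose $1$. A profile is a \emph{pure Nash equilibrium} if no player can lower her cost by changing her own strategy. A function $f\colon 2^V\to\mathbb{R}$ is an \emph{exact potential} \cite{MS96} if
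\[
c_i(S+i)-c_i(S-i)=f(S+i)-f(S-i)\qquad(i\in V,\ S\subseteq V),
\]
where $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. In this case, the pure Nash equilibria are the \emph{local minima} of $f$, that is, the sets whose value cannot be lowered by adding or deleting one element.

The game has \emph{strategic complementarities} if $c_i(S+i)-c_i(S-i)$ is non-increasing in $S$ for every $i$. For a game with an exact potential $f$, this says that $f$ is submodular. Examples are two-strategic discrete preference games \cite{CKO18} and two-strategic network coordination games with submodular edge costs. Every submodular function is the potential of such a game, so interactions among any number of players are allowed.

There are two known ways to find an equilibrium of these games. One is to minimize $f$ globally, for which the best published bounds are $\widetilde O(n^2)$ evaluations \cite{Jia21,EN26}. The other is to start from $S=\emptyset$ and repeatedly add a player who prefers $1$ \cite{Top79,IJB13,LBNPD19}. This takes at most $n$ moves. However, finding the next player may take $\Theta(n)$ evaluations, so the total is again quadratic.

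Ishizuka and Kamiyama \cite{IK22} pointed out that an equilibrium need not minimize the potential, and that it may therefore be cheaper to find than a minimizer. They used this for network coordination games with symmetric submodular edge costs, with $O(n^2)$ cost evaluations, and asked about the asymmetric case. When the edge costs are listed explicitly, that case is elementary, since a move only changes the incentives of the mover's neighbors. Submodular function minimization, however, uses nothing but an oracle. With the same access, their observation leads to the following questions:
\begin{itemize}
\item Can a local minimum of a submodular function be found with far fewer than $n^2$ evaluations?
\item Does the existence of a potential make it easier to find an equilibrium of a game with strategic complementarities?
\end{itemize}
We answer both questions affirmatively for polynomially bounded integer costs.

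\subsection{Our Results}
\paragraph{Games with submodular potentials}
Suppose that every unilateral deviation changes the cost by an integer of absolute value at most $M$. Section \ref{SecMain} gives a randomized algorithm that always finds an exact equilibrium, and that evaluates the cost of a single player $O(n\log M\log^8 n)$ times in expectation. For polynomially bounded $M$, this is a polylogarithmic number of evaluations per player. The algorithm also works with a value oracle for $f$, and its output can be made at least as good, in potential, as any given profile. We know of no earlier published subquadratic bound for local minima of general submodular functions with polynomially bounded integer values.

The algorithm rests on a symmetry that the potential provides. The effect of a move by a player $e$ on a group $T$ equals the effect of $T$ on $e$, and the latter can be read from the cost of $e$ alone. Thus we can search for the affected players by group testing. The obstacle is that a test may be positive because of interactions inside $T$, although no single member of $T$ is affected. We set aside the players who take part in strong interactions of this kind. We then show that setting aside many players forces progress: either many players have moved recently, or we can find a large self-supporting coalition and move all of it.

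\paragraph{Consequences}
Section \ref{SecConsequences} derives two corollaries. With a value oracle for a polynomially bounded integer potential, nearly linearly many queries give an exact equilibrium that minimizes the potential up to a fixed fraction of its range, in expectation. We also treat linearly ordered strategy sets with costs that are convex in the player's own strategy.

\paragraph{Quadratic lower bounds}
Section \ref{SecLower} shows that both the exact potential and the numerical costs are needed. Randomized algorithms require $\Omega(n^2)$ queries if they see only best responses, even when $M\le n$. They also require $\Omega(n^2)$ cost evaluations for games with strategic complementarities that have only an ordinal potential, even when all costs lie in $\{-1,0,1\}$.

\subsection{Related Works}
Without complementarities, finding a pure Nash equilibrium of a two-strategic network coordination game is $\mathtt{PLS}$-complete \cite{CD11,ET11}, and general two-strategic potential games need exponential communication \cite{BDN19}. Payoff queries were studied systematically by Fearnley et al.\ \cite{FGGS15}. Equilibria under complementarities are closely tied to Tarski fixed points \cite{EPRY20,CGLRY26}. On the Boolean cube, Br\^anzei et al.\ \cite{BPR24} proved that $\Theta(n)$ queries are necessary and sufficient when one query returns all $n$ coordinates of the monotone map. A query in this paper concerns only one player.

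Iyer et al.\ \cite{IJB13} showed that the smallest and the largest local minima of a submodular function can be found with $O(n^2)$ evaluations. For global minimization of an integer-valued function with $|f|\le F$, the known bounds include $O(n^2\log(nF))$ \cite{LSW15} and $\widetilde O(nF^2)$ \cite{ALS20}. An $\Omega(n\log n)$ lower bound holds for deterministic algorithms \cite{CGJS22}. No lower bound of the form $n^{1+\Omega(1)}$ has been published (see \cite{FMS26}). Our result therefore beats the known upper bounds for global minimization when $M$ is a sufficiently large polynomial, but it does not separate the two problems unconditionally.

Several of our tools have earlier sources. Chakrabarty et al.\ \cite{CLSW17} and Axelrod et al.\ \cite{ALS20} locate changes of marginals by binary search and sampling, using the fact that the changes have a common sign. Their bounds are polynomial in the range of $f$. Assadi et al.\ \cite{AGLMM24} group vertices by the magnitude of their degrees in a communication protocol for $k$-cores. We merge groups by the logarithmic method of Bentley and Saxe \cite{BS80}. The counting in Lemma \ref{LemSplit} follows the fingerprint idea of Kleitman and Winston \cite{KW82}. Our lower bound combines a hidden monotone path, as in \cite{EPRY20,BPR24}, with masking by a function of the cardinality, as in \cite{SF11}.

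\section{Preliminaries}
\paragraph{Basic Notations}
We assume $n\ge2$, and $\log$ has base two. The notation $\widetilde O$ hides factors polylogarithmic in $n$. For a set function $f$, an element $i$, and sets $S,T$, we write
\[
f(i\mid S)=f(S+i)-f(S-i),\qquad f(T\mid S)=f(S\cup T)-f(S).
\]
The \emph{marginal} $f(i\mid S)$ does not depend on whether $i\in S$. A set $S$ is a local minimum if and only if $f(i\mid S)\le0$ for all $i\in S$ and $f(i\mid S)\ge0$ for all $i\notin S$.

\paragraph{Submodular Potentials}
A function $f$ is submodular if $f(i\mid S)\ge f(i\mid S')$ whenever $S\subseteq S'$. For $M\ge2$, we say that $f$ is \emph{$M$-bounded} if all its marginals are integers of absolute value at most $M$.

In Sections \ref{SecMain} and \ref{SecConsequences}, a \emph{query} returns one marginal $f(i\mid S)$. It can be answered by two evaluations of $c_i$, or by two evaluations of $f$. The value $f(T\mid S)$ is a sum of at most $|T|$ marginals.

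The \emph{simple algorithm} starts from $S=\emptyset$ and adds an element with a negative marginal as long as one exists. By submodularity, it outputs a local minimum $S$ with $f(S)\le f(\emptyset)$, and it makes $O(n^2)$ queries.

\section{Two-Strategic Games with Submodular Potentials}\label{SecMain}
The following theorem is our main result.

\begin{theorem}\label{ThmMain}
There is a randomized algorithm with the following property. Let $f$ be an $M$-bounded submodular exact potential of an $n$-player two-strategic game, and let $S_0$ be any profile. The algorithm always outputs a pure Nash equilibrium $S$ with $f(S)\le f(S_0)$. It makes $O(n\log M\log^8 n)$ queries in expectation and $O(n^2)$ queries in the worst case.
\end{theorem}

Section \ref{SecMonitor} introduces a data structure that tracks marginals, and Section \ref{SecTrim} uses it to find self-supporting coalitions. Section \ref{SecSplit} proves the property of random splits that guarantees progress. We describe the algorithm in Section \ref{SecAlgorithm} and prove Theorem \ref{ThmMain} in Section \ref{SecProof}. Throughout this section, we put
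\[
\Lambda=\lceil 4\ln n\rceil,\qquad J=\lfloor 2\log n\rfloor+1,\qquad K=66J\lceil\log n\rceil,\qquad L=\lceil\log M\rceil+1 .
\]

\subsection{Properties of Monitors}\label{SecMonitor}
Let $g$ be a submodular function on at most $n$ elements. Let $R$ be a set that grows by one element at a time. We call each addition a \emph{step}.

Fix a set $A$. For $i\in A\setminus R$, we define
\[
u_i=g(i\mid R),\qquad \ell_i=g(i\mid R\cup A).
\]
Then $\ell_i\le u_i$, and both values are non-increasing as $R$ grows. To \emph{measure} $i$ is to query both values. For $T\subseteq A\setminus R$, let
\[
\varphi_R(T)=g(T\mid R)+g\bigl(T\mid R\cup(A\setminus T)\bigr).
\]
In particular, $\varphi_R(\{i\})=u_i+\ell_i$.

Suppose that $e\notin R\cup T$ is about to be added to $R$, and put $h(T)=\varphi_R(T)-\varphi_{R+e}(T)$. Expanding the definitions gives
\begin{equation}\label{EqDrop}
h(T)=\bigl[g(e\mid R)-g(e\mid R\cup T)\bigr]+\bigl[g(e\mid R\cup(A\setminus T))-g(e\mid R\cup A)\bigr],
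\end{equation}
where the second bracket is omitted if $e\in A$. Hence $h(T)$ can be computed with four queries. By submodularity, $h$ is non-negative and monotone in $T$.

\begin{definition}[Monitor]\label{DefMonitor}
A \emph{monitor} for $(g,R)$ has a fixed \emph{context} $A$, a fixed \emph{accuracy} $\varepsilon>0$, and a balanced binary tree whose leaves are the elements of $A$. We put $\tau=\varepsilon/\Lambda$. The calling procedure keeps some elements of $A\setminus R$ \emph{live}, subject to three rules:
\begin{itemize}
\item an element is measured when it becomes live;
\item a live element is retired before it is added to $R$; and
\item a retired element never becomes live again in the same monitor.
\end{itemize}
For a node $N$ of the tree, let $T(N)$ be the set of live leaves below $N$.

In each step, after the new element $e$ has been chosen, the monitor performs an \emph{update}. It draws a fresh uniform $\theta\in(0,\tau]$. Starting at the root, it computes $h(T(N))$ for each visited node $N$, and visits the children of $N$ if $h(T(N))\ge\theta$. Since $h$ is monotone, this finds all live $i$ with $h(\{i\})\ge\theta$. These elements are measured after $e$ has been added.
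\end{definition}

We say that a monitor \emph{misses} if, at the end of a step, the value $u_i+\ell_i$ of some live element $i$ is at least $\varepsilon$ below its last measured value. Until a miss occurs, each of $u_i$ and $\ell_i$ is less than $\varepsilon$ below its last measured value.

\begin{lemma}\label{LemMiss}
Fix a measurement of a live element $i$. Given the past, the probability that $i$ causes a miss before it is next measured or retired is at most $n^{-4}$. This holds even if the steps are chosen adaptively.
\end{lemma}
\begin{proof}
Let $x_t$ be the value of $h(\{i\})/\tau$ in the $t$-th subsequent step, and put $x_t=0$ after $i$ is retired. This value is determined before $\theta$ is drawn, and $i$ is measured in that step with conditional probability $\min\{1,x_t\}$.

Let $Y_t=\exp(x_1+\dots+x_t)$ if $i$ has not been measured in these $t$ steps, and let $Y_t=0$ otherwise. Since $(1-x)\exp(x)\le1$, the sequence $(Y_t)$ is a non-negative supermartingale with $Y_0=1$. A miss implies $Y_t\ge\exp(\Lambda)\ge n^4$ for some $t$. The claim follows from the maximal inequality for non-negative supermartingales.
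\end{proof}

We define the \emph{price} of an update as
\[
1+\sum_{N}\min\{1,\ h(T(N))/\tau\},
\]
where the sum is over all nodes of the tree. An update visits the root and the children of the nodes with $h(T(N))\ge\theta$. Hence, given the past, the expected number of its queries, including its measurements, is at most ten times its price. A query made outside an update has price one.

\begin{lemma}\label{LemPrice}
Suppose that, at the start of each of the first $s$ updates of a monitor, every live element satisfies $-D\le\ell_i\le u_i\le D$. Then these updates have total price
\[
s+O\bigl(|A|\,(1+D/\tau)\log n\bigr).
\]
\end{lemma}
\begin{proof}
Fix a node $N$ with $\nu$ leaves below it. Let $R_t$, $T_t$, and $h_t$ be the values of $R$, $T(N)$, and $h$ in the $t$-th update. Put $\varphi_t=\varphi_{R_t}(T_t)$.

Adding or deleting an element $i$ changes $\varphi_R(T)$ by a sum of two marginals of $i$, up to sign, and both marginals lie in $[\ell_i,u_i]$. In particular, $|\varphi_t|\le 2D\nu$.

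Let $t<s$. If $T_{t+1}=T_t$, then $h_t(T_t)=\varphi_t-\varphi_{t+1}$. Otherwise, we pass from $\varphi_t$ to $\varphi_{t+1}$ in three stages: we delete $T_t\setminus T_{t+1}$, replace $R_t$ by $R_{t+1}$, and add $T_{t+1}\setminus T_t$. The second stage does not increase the value. Therefore,
\[
\varphi_{t+1}-\varphi_t\le 2D\,|T_t\mathbin{\triangle}T_{t+1}|.
\]
Each leaf becomes live at most once and is retired at most once, so $\sum_t|T_t\mathbin{\triangle}T_{t+1}|\le2\nu$. Telescoping yields
\[
\sum_{t<s\,:\,T_{t+1}=T_t}h_t(T_t)\le\varphi_1-\varphi_s+4D\nu\le 8D\nu .
\]
There are at most $2\nu+1$ other updates. Thus $N$ contributes at most $3\nu+8D\nu/\tau$ to the total price. The sum of $\nu$ over all nodes is $O(|A|\log n)$.
\end{proof}

\subsection{Finding Self-supporting Coalitions}\label{SecTrim}
We next extract from a set $C$ a coalition $Z$ whose members are all content to choose $1$ together, and which captures nearly all the decrease in potential that $C$ offers.

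\begin{lemma}\label{LemTrim}
Let $P\subseteq V$, $C\subseteq V\setminus P$, and $\sigma>0$, and suppose that $f(i\mid P)\le\sigma$ for all $i\in C$. There is a procedure $\Trim(P,C,\sigma)$ that, unless one of its monitors misses, returns a set $Z\subseteq C$ such that
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $f(i\mid P\cup Z)\le0$ for all $i\in Z$;
\item $f(Z\mid P)\le0$; and
\item $f(C\mid P\cup Z)\ge-\sigma|C|$.
\end{enumerate}
Its total price, until it ends or a miss occurs, is $O(|C|\log^3 n)$.
\end{lemma}
\begin{proof}
We may assume $C\ne\emptyset$. For $R\subseteq C$, let $g(R)=f(P\cup(C\setminus R))$. The function $g$ is submodular, and
\begin{equation}\label{EqFloor}
g(i\mid R)=-f(i\mid P\cup(C\setminus R))\ge-\sigma .
\end{equation}
We start with $R=\emptyset$ and query every $u_i=g(i\mid R)$. Elements with $u_i>2\sigma|C|$ are ignored from then on.

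For each $\lambda=2\sigma,4\sigma,8\sigma,\dots$, up to the first value with $\lambda\ge2\sigma|C|$, we create a monitor for $(g,R)$ with context $C$ and accuracy $\lambda/2$. Every element that is not ignored is placed according to the last measured value of $u_i$. If this value lies in $(\lambda/2,\lambda]$, then $i$ is live in the monitor for $\lambda$. If it is at most $\sigma$, then $i$ waits in a queue. Measured values never increase, so the rules of Definition \ref{DefMonitor} are respected. While the queue is non-empty, we remove an element from it and add that element to $R$, updating all these monitors.

Suppose that no miss occurs. Then every live element has $u_i>0$. Adding $e$ to $R$ lowers $u_i$ by $g(e\mid R)-g(e\mid R+i)$, which is at most $2\sigma$ by the rule for the queue and Eq.\ (\ref{EqFloor}). Hence ignored elements also keep $u_i>0$. It follows that, at the end, the set $Z_0=C\setminus R$ satisfies (i). Each addition raises $g$ by at most $\sigma$, so
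\[
f(C\mid P\cup Z_0)=g(\emptyset)-g(R)\ge-\sigma|C| .
\]
We compute $f(Z_0\mid P)$ with $|Z_0|$ queries. If it is at most zero, we return $Z_0$. Otherwise, we return $\emptyset$. In the latter case, (iii) holds because $f(C\mid P)=f(Z_0\mid P)+f(C\mid P\cup Z_0)>-\sigma|C|$.

By Eq.\ (\ref{EqFloor}), Lemma \ref{LemPrice} applies to the monitor for $\lambda$ with $D=\lambda$, so that $D/\tau=2\Lambda$. There are $O(\log n)$ monitors and at most $|C|$ steps. This gives the bound on the price.
\end{proof}

\subsection{Properties of Random Splits}\label{SecSplit}
Let $P_0\subseteq V$, $C\subseteq V\setminus P_0$, $m\ge|C|$, and $\sigma>0$. Suppose that $f(i\mid P_0)\le\sigma$ for all $i\in C$. We split $C$ into two \emph{halves} $C^0$ and $C^1$ by assigning each element independently and uniformly. For $P\supseteq P_0$, an element $i\in C^s\setminus P$ is \emph{heavy at $P$} if
\[
f(i\mid P\cup C^s)\le-K\sigma .
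\]
One strong interaction among all members of $C$ can make every marginal $f(i\mid P\cup C)$ very negative while lowering $f(C\mid P)$ only slightly. The next lemma shows that this does not happen inside the random halves. The set $P$ will depend on the split, so we need the statement for all nearby $P$ at once.

\begin{definition}[Good Split]
The split is \emph{good} if at most $32(m/K)\log n$ elements are heavy at $P$ for every $P\supseteq P_0$ that satisfies
\begin{equation}\label{EqNear}
|P\setminus P_0|\le m/K\qquad\text{and}\qquad f(C\mid P)\ge-\sigma m .
\end{equation}
\end{definition}

\begin{lemma}\label{LemSplit}
The split is good with probability at least $1-n^{-4}$.
\end{lemma}
\begin{proof}
Put $\mu=m/K$. By submodularity, $f(Y\mid P)\le\sigma m$ for all $Y\subseteq C$ and $P\supseteq P_0$.

Suppose first that $\mu<1/2$. If $i$ is heavy at $P$, then
\[
f(C\mid P)=f(C-i\mid P)+f(i\mid P\cup C)\le\sigma m-K\sigma<-\sigma m .
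\]
Hence no element is heavy under Eq.\ (\ref{EqNear}), and every split is good.

Now let $\mu\ge1/2$. Consider the pairs $(P,F)$ with $P\supseteq P_0$, $|P\setminus P_0|\le\mu$, $F\subseteq C\setminus P$, and $|F|\le2\mu$. There are at most $(n+1)^{3\mu}\le n^{6\mu}$ of them. For each pair, define
\[
H(P,F)=\{\,i\in C\setminus(P\cup F)~;~f(i\mid P\cup(C\setminus F))\le-K\sigma\,\}.
\]
These sets do not depend on the split. The probability that one of them has more than $16\mu\log n$ elements and lies inside a single half is at most
\[
n^{6\mu}\cdot2\cdot2^{-16\mu\log n}=2n^{-10\mu}\le n^{-4}.
\]
Assume that this event does not occur. Fix $P$ satisfying Eq.\ (\ref{EqNear}) and $s\in\{0,1\}$.

Start with $F=\emptyset$. As long as $H(P,F)$, defined by the same formula for any $F$, contains an element of the \emph{other} half $C^{1-s}$, add one such element to $F$. Each addition raises $f(C\setminus F\mid P)$ by at least $K\sigma$. This value starts at $-\sigma m$ or more and never exceeds $\sigma m$. Thus the process stops with $|F|\le2\mu$.

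At this point, $H(P,F)\subseteq C^s$, and so $|H(P,F)|\le16\mu\log n$. Moreover, $C^s\subseteq C\setminus F$. By submodularity, every element of $C^s$ that is heavy at $P$ belongs to $H(P,F)$. Summing over the two values of $s$ proves the lemma.
\end{proof}

\subsection{The Algorithm}\label{SecAlgorithm}
We first treat the case $S_0=\emptyset$. The algorithm maintains a growing set $P$, which is initially empty. Every player outside $P$ is either \emph{loose} or live in exactly one \emph{bucket}. Initially, all players are loose.

\paragraph{Buckets}
A bucket has a \emph{scale} $\sigma\in\{1,2,4,\dots\}$, a \emph{rank} $j\ge0$, and the \emph{capacity} $m=2^j$. At any time, there is at most one bucket for each pair $(\sigma,j)$. A bucket is created from a set $C\subseteq V\setminus P$ of at most $m$ \emph{members}, all of which satisfy $f(i\mid P)\le\sigma$. The set $C$ stays fixed afterwards.

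At creation, we draw a fresh random split $C=C^0\cup C^1$. We create two monitors for $(f,P)$, with contexts $C^0$ and $C^1$ and accuracy $\sigma/2$. Every member is measured and becomes live in the monitor of its half. After each measurement of a live member $i$, including this first one, we apply two rules:
\begin{itemize}
\item if $u_i\le\sigma/2$, then $i$ is \emph{demoted};
\item otherwise, if $\ell_i\le-K\sigma$, then $i$ is \emph{evicted}.
\end{itemize}
In both cases, $i$ is retired and becomes loose. It remains a member of $C$ and of the context of its monitor. The bucket is \emph{overloaded} if more than $m/(2J)$ of its members have been evicted.

\paragraph{Operations}
For $e\notin P$, the operation $\Accept(e)$ first retires $e$ if it is live. It then adds $e$ to $P$, updating the monitors of all existing buckets.

The operation $\Insert(i)$ applies to a loose player with $f(i\mid P)\ge1$. Let $\sigma$ be the power of two with $\sigma/2<f(i\mid P)\le\sigma$. Let $j$ be the least rank at which there is no bucket of scale $\sigma$. We collect $i$ and the live members of the buckets of scale $\sigma$ and ranks $0,\dots,j-1$, and we discard these buckets. From the collected players, of whom there are at most $2^j$, we create a bucket of scale $\sigma$ and rank $j$.

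\paragraph{Main loop}
In each iteration, we perform the first applicable action.
\begin{enumerate}
\item If some bucket is overloaded, we \emph{flush} it. That is, we compute $Z=\Trim(P,C\setminus P,\sigma)$ for its member set $C$ and scale $\sigma$, and call $\Accept$ on the elements of $Z$ one by one. We then discard the bucket and make its live members loose.
\item If some player $i$ is loose, we query $f(i\mid P)$. We call $\Accept(i)$ if the answer is at most zero, and $\Insert(i)$ otherwise.
\item Otherwise, we stop.
\end{enumerate}
We interrupt the loop if it reaches $n^2$ queries. If it stops earlier, we use at most $2n$ more queries to check that $P$ is a local minimum with $f(P)\le f(\emptyset)$, and we output $P$ if so. If the loop is interrupted or the check fails, we run the simple algorithm instead.

\subsection{Proof of Theorem \ref{ThmMain}}\label{SecProof}
A \emph{failure} is a miss of any monitor, including those inside $\Trim$, or the creation of a bucket whose split is not good. Goodness refers to the capacity and scale of the bucket, with $P_0$ equal to the value of $P$ at its creation. The loop makes at most $n^2$ measurements and creates at most $n^2$ buckets. By Lemmas \ref{LemMiss} and \ref{LemSplit}, a failure occurs with probability at most $2/n^2$. The next three lemmas concern the run up to the first failure.

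\begin{lemma}\label{LemCorrect}
If the loop stops without a failure, then $P$ is a local minimum and $f(P)\le f(\emptyset)$.
\end{lemma}
\begin{proof}
At the start of every iteration, we have $f(P)\le f(\emptyset)$ and $f(i\mid P)\le0$ for all $i\in P$. Indeed, Action 1 preserves these properties by Lemma \ref{LemTrim}(i) and (ii), and Action 2 preserves them by its test. The marginals of earlier elements of $P$ can only decrease.

When the loop stops, every $i\notin P$ is live in a bucket of some scale $\sigma$. Its last measured value of $u_i$ exceeds $\sigma/2$, and $u_i$ has since dropped by less than $\sigma/2$. Hence $f(i\mid P)>0$.
\end{proof}

\begin{lemma}\label{LemProgress}
If a bucket of capacity $m$ is flushed, then $P$ grows by more than $m/K$ elements between the creation of the bucket and the end of the flush.
\end{lemma}
\begin{proof}
Let $P_0$ and $P$ be the sets at these two times, and assume that $|P\setminus P_0|\le m/K$. Lemma \ref{LemTrim}(iii) gives $f(C\mid P)\ge-\sigma m$, so Eq.\ (\ref{EqNear}) holds. Marginals only decrease, so each evicted member either belongs to $P\setminus P_0$ or is heavy at $P$. As the split is good, the number of evicted members is at most
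\[
\frac mK+\frac{32m\log n}{K}\le\frac{33m\log n}{K}\le\frac m{2J}.
\]
This contradicts the fact that the bucket was overloaded.
\end{proof}

\begin{lemma}\label{LemCapacity}
The number $I$ of calls to $\Insert$ is $O(nL\log^3 n)$. The total capacity of all buckets ever created is at most $JI$.
\end{lemma}
\begin{proof}
Create one token at each call to $\Insert$. Give the new bucket this token and the tokens of the buckets that it replaces. A bucket of rank $j$ then holds exactly $2^j$ tokens, and a token is held by at most one bucket of each rank. Since $I\le n^2$, at most $J$ ranks occur. This proves the second claim.

At most $L$ scales occur. Buckets with the same scale and rank exist during disjoint time intervals, and $P$ grows by at most $n$ elements in all. By Lemma \ref{LemProgress}, the buckets whose flush has been completed have total capacity at most $KJLn$.

Consider the moment just before the last call to $\Insert$. No bucket is overloaded at this moment, and an overloaded bucket can disappear only by being flushed. Each call to $\Insert$ is either the first one for its player, or follows a separate event at which that player became loose. These events are of three kinds.
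\begin{itemize}
\item \emph{Demotions.} After a player is demoted from scale $\sigma$, she is inserted only at smaller scales. Hence there are at most $nL$ demotions.
\item \emph{Evictions from buckets that have not been flushed.} There are at most $JI/(2J)=I/2$ of them.
\item \emph{Evictions from flushed buckets, and releases at the end of a flush.} A member leaves a given bucket only once, so there are at most $KJLn$ of them.
\end{itemize}
Therefore, $I\le n+nL+I/2+KJLn$. Since $KJ=O(\log^3 n)$, the first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Let $S_0=\emptyset$. We bound the total price incurred until the loop stops, is interrupted, or has a failure.

The queries in Action 2 and at the creation of buckets number $O(n+JI)$. A bucket is flushed at most once, so the calls to $\Trim$ have total price $O(JI\log^3 n)$ by Lemma \ref{LemTrim}.

At the start of an update, a live member of a bucket of scale $\sigma$ satisfies
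\[
-K\sigma-\sigma/2<\ell_i\le u_i\le\sigma .
\]
Thus Lemma \ref{LemPrice} applies with $D=(K+1)\sigma$, and $D/\tau=2(K+1)\Lambda=O(\log^3 n)$. There are at most $n$ calls to $\Accept$, and each of them updates at most $2JL$ monitors. Hence the monitors of the buckets have total price $O(nJL+JI\log^4 n)$.

By Lemma \ref{LemCapacity}, the sum of all these prices is always $O(nL\log^8 n)$. Let $X$ be the number of queries made in the same period. Whether an update starts within this period is determined by the past, and so is its price. Summing the conditional expectations over the updates gives
\[
\mathbb{E}[X]=O(nL\log^8 n).
\]
If no failure occurs and $X<n^2$, then the check succeeds by Lemma \ref{LemCorrect}, and we make at most $X+2n$ queries. The remaining case has probability at most $(2+\mathbb{E}[X])/n^2$, and in it we make $O(n^2)$ queries. This proves both query bounds. The output is always correct, because it is either checked or produced by the simple algorithm.

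For a general $S_0$, we use this algorithm twice, solving ground sets of size at most one directly. First, we apply it to the submodular function $R\mapsto f(S_0\setminus R)$ on $S_0$. This gives $S_1\subseteq S_0$ with $f(S_1)\le f(S_0)$ and $f(i\mid S_1)\le0$ for all $i\in S_1$. Next, we apply it to $T\mapsto f(S_1\cup T)$ on $V\setminus S_1$. This gives $S\supseteq S_1$ with $f(S)\le f(S_1)$, at which no player outside $S_1$ wants to deviate. By submodularity, $f(i\mid S)\le f(i\mid S_1)\le0$ for all $i\in S_1$. Hence $S$ is a pure Nash equilibrium.
\end{proof}

\begin{remark}
The algorithm does not need to know $M$, and it runs in time polynomial in $n$ and $\log M$. Real random numbers can be avoided. In every monitor that we use, $h$ is integer-valued and $2\varepsilon$ is a power of two. Drawing $2\Lambda\theta$ uniformly from $\{1,\dots,2\varepsilon\}$ therefore gives the same probabilities.
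\end{remark}

\begin{remark}
For polynomially bounded $M$, Theorem \ref{ThmMain} is optimal up to a polylogarithmic factor. Let $c_i(S)=w_i$ if $i\in S$ and $c_i(S)=0$ otherwise, with independent uniform signs $w_i\in\{-1,1\}$. The unique equilibrium determines all the signs. Finding it takes $\Omega(n)$ evaluations of single costs. It takes $\Omega(n/\log n)$ evaluations of the potential $f(S)=\sum_{i\in S}w_i$, since each one has at most $2n+1$ possible answers.
\end{remark}

\section{Consequences for Other Settings}\label{SecConsequences}
If $f$ has only one local minimum, then Theorem \ref{ThmMain} minimizes $f$ exactly. In general, it can be combined with approximate minimization. Axelrod et al.\ \cite[Theorem 1]{ALS20} proved that, for a submodular function with values in $[-1,1]$, one can compute a random set with expected value at most $\min f+\eta$ using $\widetilde O(n/\eta^2)$ evaluations. Taking this set as $S_0$, we obtain the following corollary.

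\begin{corollary}
Let $f$ be an integer-valued submodular function with $|f|\le F$, where $F\ge2$, and let $\eta\in(0,1)$ be a constant. With $\widetilde O(n\log F)$ evaluations of $f$ in expectation, we can find a local minimum $S$ such that $\mathbb{E}[f(S)]\le\min f+\eta F$.
\end{corollary}

We now let every player choose from $\{0,1,\dots,k\}$. An exact potential $\Phi$ is submodular if $\Phi(x)+\Phi(y)\ge\Phi(x\vee y)+\Phi(x\wedge y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

\begin{corollary}
Suppose that a game on $\{0,\dots,k\}^V$ has a submodular exact potential $\Phi$. Suppose also that a move by one player to an adjacent strategy changes $\Phi$ by an integer of absolute value at most a known bound $M\ge2$. With $O(nk\log(kM)\log^8(nk))$ cost evaluations in expectation, we can find a profile at which no player gains by such a move. If each cost is convex in the player's own strategy, this profile is a pure Nash equilibrium.
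\end{corollary}
\begin{proof}
We use the standard encoding of a chain by a set. For $S\subseteq V\times\{1,\dots,k\}$, let $x(S)_i$ be the largest $a$ with $(i,a)\in S$, or zero if there is none. Define
\[
\Psi(x)=\Phi(x)+(M+1)\sum_{i\in V}x_i,\qquad f(S)=\Psi(x(S))-(M+1)|S| .
\]
The function $\Psi$ is non-decreasing and submodular. We have $x(S\cup T)=x(S)\vee x(T)$ and $x(S\cap T)\le x(S)\wedge x(T)$, so $f$ is submodular. It is $3kM$-bounded, and each of its marginals can be computed from two cost evaluations of one player.

Let $S$ be a local minimum of $f$, found by Theorem \ref{ThmMain}. It contains every $(i,a)$ with $1\le a<x(S)_i$, since adding a missing element of this form would lower $f$ by $M+1$. On sets with this property, $f(S)=\Phi(x(S))$, and a move to an adjacent strategy adds or deletes one element. Hence no such move is profitable. Under convexity, no longer move is profitable either.
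\end{proof}

\section{Games without Access to an Exact Potential}\label{SecLower}
This section shows that the information used in Eq.\ (\ref{EqDrop}) cannot be dispensed with. A \emph{best-response query} $(i,S)$ returns only the sign of $c_i(S+i)-c_i(S-i)$. A function $f$ is an \emph{ordinal potential} if this sign always equals the sign of $f(i\mid S)$.

\begin{theorem}\label{ThmLower}
In each of the following settings, a randomized algorithm that finds a pure Nash equilibrium of every $n$-player two-strategic game in the class with probability at least $2/3$ needs $\Omega(n^2)$ queries.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item The game has an $n$-bounded submodular exact potential, and the algorithm makes best-response queries.
\item The game has strategic complementarities, an ordinal potential, and costs in $\{-1,0,1\}$, and each query evaluates the cost of one player.
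\end{enumerate}
\end{theorem}
\begin{proof}
We first prove (a). Let $n\ge 8$ and $r=\lfloor n/8\rfloor$. Choose distinct players $a_1,\dots,a_r,b_1,\dots,b_r$ uniformly at random, and let all players have the cost
\[
f(S)=\min\{|S|,\ 2\lceil n/2\rceil-|S|\}-2\sum_{q=1}^r\mathbf 1[a_1,\dots,a_q\in S]-2\sum_{q=1}^r\mathbf 1[b_1,\dots,b_q\notin S].
\]
The first term is concave in $|S|$, and the indicators are supermodular. Hence $f$ is submodular. Its marginals are odd integers of absolute value at most $2r+1\le n$.

Call a query $(i,S)$ \emph{sparse} if $|S-i|<n/2$, and \emph{dense} otherwise. In the dense case, $|V\setminus(S+i)|<n/2$. The answer is positive for a sparse query and negative for a dense query, except in two \emph{exceptional} cases:
\begin{itemize}
\item the query is sparse, $i=a_q$, and $a_1,\dots,a_{q-1}\in S$;
\item the query is dense, $i=b_q$, and $b_1,\dots,b_{q-1}\notin S$.
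\end{itemize}
By induction on $q$, every equilibrium $X$ contains all $a_q$ and no $b_q$. If $|X|\le n/2$, then $(a_r,X)$ is exceptional. Otherwise, $(b_r,X)$ is exceptional.

By Yao's principle, it suffices to consider a deterministic algorithm. We let it finish by querying $(i,X)$ for all $i$, where $X$ is its output. Let $Q$ bound the number of queries, including these $n$. We also strengthen the oracle: an exceptional query reveals $a_1,\dots,a_q$ in the first case and $b_1,\dots,b_q$ in the second. Call a query \emph{new} if it reveals a player who had not been revealed before. If the output is correct, then at least $r$ players are revealed.

Given that a query is not new, its answer is determined by the earlier answers. Thus a run with $k$ new queries and $\rho$ revealed players is determined by three pieces of data:
\begin{itemize}
\item the positions of the new queries, with at most $Q^k/k!$ choices;
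\item the number of players first revealed by each of them, with at most $\binom{\rho}{k}$ choices; and
\item in order, the $\rho-k$ newly revealed players other than the queried ones, with at most $(n/2)^{\rho-k}$ choices.
\end{itemize}
The last bound holds because each such player lies in $S-i$ for a sparse query, and in $V\setminus(S+i)$ for a dense query.

Such a run fixes $\rho$ specified terms of the random sequence. Hence it occurs with probability at most $(n-2r)^{-\rho}\le(4/(3n))^\rho$. Using $x^k/k!\le5^{-k}\exp(5x)$, we bound the success probability by
\begin{align*}
\sum_{\rho\ge r}\Bigl(\frac23\Bigr)^{\rho}\sum_{k}\binom{\rho}{k}\frac{(2Q/n)^k}{k!}
&\le\exp(10Q/n)\sum_{\rho\ge r}\Bigl(\frac23\cdot\frac65\Bigr)^{\rho}\\
&=5\exp(10Q/n)\Bigl(\frac45\Bigr)^{r}.
\end{align*}
For $Q\le nr/100$, this is at most $5\cdot0.9^{\,r}$, which tends to zero. This proves (a).

For (b), use the same $f$. Let $c_i(S)$ be the sign of $f(i\mid S)$ if $i\in S$, and let $c_i(S)=0$ otherwise. Then $c_i(S+i)-c_i(S-i)$ is the sign of $f(i\mid S)$, which is non-increasing in $S$. Hence the game has strategic complementarities, and $f$ is an ordinal potential for it. Its equilibria are the local minima of $f$, and one best-response query answers any cost evaluation. Therefore, (b) follows from the proof of (a).
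\end{proof}

\section{Conclusion}
For two-strategic games with strategic complementarities and polynomially bounded integer costs, we have determined the randomized query complexity of finding a pure Nash equilibrium up to polylogarithmic factors. It is nearly linear when the game has an exact potential, and quadratic in general. The upper bound also gives a local minimum of any polynomially bounded integer-valued submodular function with nearly linearly many evaluations.

Our bound depends on $\log M$, and it gives no improvement over the simple algorithm when the costs have about $n$ bits. We do not know whether this dependence can be removed. We also do not know whether a deterministic algorithm can match our bound.

Finally, our algorithm moves whole coalitions, so the equilibrium that it finds need not be the smallest one. It uses in this way the freedom to return any equilibrium, which Ishizuka and Kamiyama \cite{IK22} emphasized. We leave open whether the smallest equilibrium can also be found with nearly linearly many queries.

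\begin{thebibliography}{CGLRY26}
\bibitem[AGLMM24]{AGLMM24} S.~Assadi, P.~Ghosh, B.~Loff, P.~Mittal, and S.~Mukhopadhyay. Polynomial pass semi-streaming lower bounds for $k$-cores and degeneracy. In \emph{CCC}, 2024.
\bibitem[ALS20]{ALS20} B.~Axelrod, Y.~P.~Liu, and A.~Sidford. Near-optimal approximate discrete and continuous submodular function minimization. In \emph{SODA}, 2020. arXiv:1909.00171.
\bibitem[BDN19]{BDN19} Y.~Babichenko, S.~Dobzinski, and N.~Nisan. The communication complexity of local search. In \emph{STOC}, 2019.
\bibitem[BPR24]{BPR24} S.~Br\^anzei, R.~Phillips, and N.~Recker. The randomized query complexity of finding a Tarski fixed point on the Boolean hypercube. Preprint, 2024.
\bibitem[BS80]{BS80} J.~L.~Bentley and J.~B.~Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms} 1, 1980.
\bibitem[CD11]{CD11} Y.~Cai and C.~Daskalakis. On minmax theorems for multiplayer games. In \emph{SODA}, 2011.
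\bibitem[CGJS22]{CGJS22} D.~Chakrabarty, A.~Graur, H.~Jiang, and A.~Sidford. Improved lower bounds for submodular function minimization. In \emph{FOCS}, 2022. arXiv:2207.04342.
\bibitem[CGLRY26]{CGLRY26} X.~Chen, R.~Gao, Y.~Li, A.~Rubinstein, and M.~Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026.
\bibitem[CKO18]{CKO18} F.~Chierichetti, J.~Kleinberg, and S.~Oren. On discrete preferences and coordination. \emph{Journal of Computer and System Sciences} 93, 2018.
\bibitem[CLSW17]{CLSW17} D.~Chakrabarty, Y.~T.~Lee, A.~Sidford, and S.~C.~Wong. Subquadratic submodular function minimization. In \emph{STOC}, 2017. arXiv:1610.09800.
\bibitem[EN26]{EN26} A.~Ene and H.~L.~Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.
\bibitem[EPRY20]{EPRY20} K.~Etessami, C.~Papadimitriou, A.~Rubinstein, and M.~Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In \emph{ITCS}, 2020.
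\bibitem[ET11]{ET11} R.~Els\"asser and T.~Tscheuschner. Settling the complexity of local max-cut (almost) completely. In \emph{ICALP}, 2011.
\bibitem[FGGS15]{FGGS15} J.~Fearnley, M.~Gairing, P.~W.~Goldberg, and R.~Savani. Learning equilibria of games via payoff queries. \emph{Journal of Machine Learning Research} 16, 2015.
\bibitem[FMS26]{FMS26} H.~Fleischmann, S.~Mukhopadhyay, and S.~Sanyal. A simple subquadratic cut query protocol for directed reachability. arXiv:2611.06906, 2026.
\bibitem[IJB13]{IJB13} R.~Iyer, S.~Jegelka, and J.~Bilmes. Fast semidifferential-based submodular function optimization. In \emph{ICML}, 2013. arXiv:1308.1006.
\bibitem[IK22]{IK22} T.~Ishizuka and N.~Kamiyama. On finding pure Nash equilibria of discrete preference games and network coordination games. arXiv:2207.01523, 2022.
\bibitem[Jia21]{Jia21} H.~Jiang. Minimizing convex functions with integral minimizers. In \emph{SODA}, 2021.
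\bibitem[KW82]{KW82} D.~J.~Kleitman and K.~J.~Winston. On the number of graphs without 4-cycles. \emph{Discrete Mathematics} 41, 1982.
\bibitem[LBNPD19]{LBNPD19} P.~R.~Lolakapuri, U.~Bhaskar, R.~Narayanam, G.~R.~Parija, and P.~S.~Dayama. Computational aspects of equilibria in discrete preference games. In \emph{IJCAI}, 2019. arXiv:1905.11680.
\bibitem[LSW15]{LSW15} Y.~T.~Lee, A.~Sidford, and S.~C.~Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.
\bibitem[MS96]{MS96} D.~Monderer and L.~S.~Shapley. Potential games. \emph{Games and Economic Behavior} 14, 1996.
\bibitem[SF11]{SF11} Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing} 40, 2011.
\bibitem[Top79]{Top79} D.~M.~Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization} 17, 1979.
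\end{thebibliography}

\end{document}
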